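\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title[Bellman equations measurable in time]
{On the rate of convergence of finite-difference approximations for
Bellman equations with coefficients measurable in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study degenerate parabolic Bellman equations built from derivatives
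along finitely many fixed directions. The data are bounded, Lipschitz
in $x$, and only measurable in $t$. For the implicit scheme with the
Hamiltonian averaged over each time step we prove an error bound of
order $(\tau\ln(e/\tau))^{1/2}+h^{1/2}$. The exponents are sharp, and the
logarithm is absent if the diffusion coefficients do not depend on $x$.
For Krylov's scheme, which has no averaging, we obtain the same bound
for data of bounded quadratic variation in $t$, and the sharp order
$\tau^{\gamma}+h^{1/2}$ for data of class $C^\gamma$ in $t$,
$0<\gamma<1/2$.
\end{abstract}

\maketitle

\section{Introduction}

In the theory of controlled diffusion processes the coefficients are
usually taken to be Lipschitz in the state variable and measurable in
time (see \cite{Kr80}). Error estimates for fully discrete
approximations of the corresponding Bellman equations ask for more,
namely H\"older continuity in time. This article shows that, for
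equations written in terms of derivatives along fixed directions, one can
do without this hypothesis and still obtain an almost optimal rate.

The first rates for degenerate second-order Bellman equations are due to
Krylov \cite{Kr97}, \cite{Kr99}, \cite{Kr00}, who introduced the method
of shaking the coefficients. Barles and Jakobsen \cite{BJ02},
\cite{BJ07} developed it for general monotone schemes. The work closest
to ours is \cite{Kr05}. Its main result is the bound
\begin{equation}\label{old}
|v-v_{\tau,h}|\le N(\tau^{1/4}+h^{1/2})
\end{equation}
for an implicit scheme with time step $\tau$ and space step $h$. The
data there are Lipschitz in $x$ and satisfy a hypothesis, called (H),
of $1/2$-H\"older continuity in $t$. This result was carried over to
cylindrical domains in \cite{DK} and to normalized Bellman equations in
\cite{GS}. The exponent $1/4$, again for data $1/2$-H\"older in $t$,
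also appears in \cite{JPR} for piecewise constant policies and in the
better of the two one-sided bounds of \cite{BJ07} and of the recent
article \cite{XY}. In \cite{Kr05} the removal of (H) is announced for
the semidiscrete scheme, in which time is left continuous.

Our main result removes (H) for a fully discrete scheme. A scheme that
reads measurable coefficients at mesh times only need not converge, so
we replace the Hamiltonian in the scheme of \cite{Kr05} by its mean over
the time step. Under the remaining assumptions of \cite{Kr05}, and with
no relation between $\tau$ and $h$, the error is then at most
$$
N\big((\tau\ln(e/\tau))^{1/2}+h^{1/2}\big).
$$
Neither exponent can be increased. If the diffusion coefficients depend
only on the control and on time, there is no logarithm and the estimate
is sharp. We do not know whether the logarithm is needed in general.

For the unmodified scheme of \cite{Kr05} it follows that the only extra
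error is the mean square error of sampling the coefficients. Thus the
above bound holds under (H), and also for coefficients of bounded
variation in time, which may jump. For coefficients of class $C^\gamma$
in time, $0<\gamma<1/2$, the exact order is $\tau^\gamma+h^{1/2}$. In
particular, \eqref{old} needs only $\gamma=1/4$.

The exponent $1/4$ comes from mollifying a supersolution at the scale
$\delta$ in $x$ and $\delta^2$ in $t$, which leaves a consistency error
$\tau\delta^{-3}$. We never shift or mollify in time. Instead we compare
the schemes with steps $\tau$ and $2\tau$. Their discrepancy involves
fourth derivatives in $x$, but only along the directions in which the
diffusion acts. We subtract from the supersolution a small sum of local
$L_2$-norms of its Littlewood--Paley pieces. The convexity of these norms
produces terms of the right sign, proportional to the diffusion
coefficients, which absorb the discrepancy. This is Lemma
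\ref{lem:diss}, the central step of the article.

Several ingredients are borrowed. From \cite{Kr05} we take the Lipschitz
and shaking estimates for difference equations, and the idea of treating
the two compared equations symmetrically. Inf-convolutions are used as
in \cite{JLS} and \cite{Is}. Gaining a good term from a convex function
of derivatives is Bernstein's device; for its use in error estimates see
\cite{Ev}. Lemma \ref{lem:poinc} is a weighted relative of the
inequalities for spectrally localized functions used in \cite{Da}. The
splitting \eqref{split} is modeled on the paraproduct \cite{Bo}, and the
series \eqref{Pi} on the iteration of Rubio de Francia \cite{RdF}.

We end with some notation. For a function $u$ on $\bR^d$, $\Lip u$ is its
Lipschitz constant, and $u^{(\delta)}$ is its convolution with a standard
nonnegative mollifier supported in $\{|x|<\delta\}$. The mean over $s$ in
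an interval $I$ is written $\langle\cdot\rangle_I$. We set
$q(x)=1\wedge|x|$.

\section{Main results}

Fix a separable metric space $A$, numbers $T>0$, $K\ge1$, $\lambda\ge0$,
and vectors $\ell_1,\dots,\ell_{d_1}\in\bR^d$ with $|\ell_k|\le K$. The
indices $k,l$ run through $1,\dots,d_1$, and $D_k$ is the derivative along
$\ell_k$. For $\alpha\in A$ let
$$
\sigma_k^\alpha,\qquad b^\alpha_{\pm k}\ge0,\qquad
c^\alpha\ge\lambda,\qquad f^\alpha
$$
be real functions of $(t,x)\in\bR\times\bR^d$, and let $g$ be a function
on $\bR^d$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $\sigma^\alpha_k$, $b^\alpha_{\pm k}$, $c^\alpha-\lambda$,
$f^\alpha$, $g$ are Borel in $t$, continuous in $\alpha$, bounded by $K$
in absolute value, and Lipschitz in $x$ with constant $K$.
\end{assumption}

Put $a_k^\alpha=(\sigma_k^\alpha)^2$,
$\beta_k^\alpha=b_k^\alpha-b_{-k}^\alpha$, and
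$$
L^\alpha u=\sum_k(a_k^\alpha D_k^2u+\beta_k^\alpha D_ku)-c^\alpha u,
$$
\begin{align*}
L_h^\alpha u(x)={}&\sum_k a_k^\alpha\,
\frac{u(x+h\ell_k)-2u(x)+u(x-h\ell_k)}{h^2}\\
&+\sum_{k,\pm}b^\alpha_{\pm k}\,\frac{u(x\pm h\ell_k)-u(x)}h-c^\alpha u(x).
\end{align*}
These are the operators of \cite{Kr05}, with the terms for $k$ and $-k$
merged. By $v$ we denote the probabilistic solution of
$$
\partial_tv+\sup_{\alpha\in A}[L^\alpha v+f^\alpha]=0
\quad\text{in }[0,T)\times\bR^d,\qquad v(T,\cdot)=g.
$$
That is,
$$
v(t,x)=\sup\bE\Big[\int_t^T\rho_sf^{\alpha_s}(s,X_s)\,ds+\rho_Tg(X_T)\Big],
$$
where the supremum is over progressively measurable $A$-valued processes,
$\rho_s=\exp(-\int_t^sc^{\alpha_r}(r,X_r)\,dr)$, $X_t=x$,
$$
dX_s=\sum_k\ell_k\big(\sqrt2\,\sigma_k^{\alpha_s}(s,X_s)\,dZ_s^k
+\beta_k^{\alpha_s}(s,X_s)\,ds\big),
$$
and $Z$ is a $d_1$-dimensional Wiener process.

Write $\partial^T_\tau u(t,x)=\tau^{-1}[u((t+\tau)\wedge T,x)-u(t,x)]$.
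The scheme of \cite{Kr05} is
\begin{equation}\label{samp}
\partial_\tau^Tu(t,x)+\sup_{\alpha\in A}
[L_h^\alpha(t,x)u(t,x)+f^\alpha(t,x)]=0,
\end{equation}
and its averaged version is
\begin{equation}\label{aver}
\partial_\tau^Tu(t,x)+\frac1\tau\int_t^{t+\tau}\sup_{\alpha\in A}
[L_h^\alpha(s,x)u(t,x)+f^\alpha(s,x)]\,ds=0.
\end{equation}
Both are posed in $[0,T)\times\bR^d$ with $u(T,\cdot)=g$. Each has a unique
bounded solution (see Section \ref{sec3}), denoted by $v_{\tau,h}$ and
$\bar v_{\tau,h}$, respectively.

Set $\kappa=0$ if all $\sigma_k^\alpha$ are independent of $x$, and
$\kappa=1$ otherwise. Let
$$
\Lambda_\tau=\big(\ln(e/\tau)\big)^\kappa .
$$

\begin{theorem}\label{main}
There is $N_1=N_1(d,d_1,K,\lambda,T)$ such that for all $\tau,h\in(0,1]$
$$
|v-\bar v_{\tau,h}|\le N_1\big((\tau\Lambda_\tau)^{1/2}+h^{1/2}\big)
\quad\text{in }[0,T]\times\bR^d.
$$
Moreover, there is $N_2=N_2(d_1,K)$ such that $N_1$ can be taken
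independent of $T$ when $\lambda\ge N_2$.
\end{theorem}

To treat \eqref{samp}, let $\Theta(t)$ be the collection of
$\sigma_k^\alpha,b_{\pm k}^\alpha,c^\alpha,f^\alpha$ at time $t$, and let
$|\cdot|_0$ be the supremum over its components, $\alpha$, and $x$. Define
the sampling error $\mu_\tau\geq0$ by
$$
\mu_\tau^2=\sup_t\sum_{j=0}^{\lfloor1/\tau\rfloor-1}
\int_{t+j\tau}^{t+(j+1)\tau}|\Theta(s)-\Theta(t+j\tau)|_0^2\,ds .
$$

\begin{theorem}\label{second}
With constants $N_1,N_2$ as described in Theorem \ref{main}, for all
$\tau,h\in(0,1]$
$$
|v-v_{\tau,h}|\le N_1\big((\tau\Lambda_\tau)^{1/2}+h^{1/2}+\mu_\tau\big)
\quad\text{in }[0,T]\times\bR^d.
$$
\end{theorem}

\begin{corollary}\label{cor}
(i) Suppose that $\sum_i|\Theta(s_i)-\Theta(s_{i-1})|_0^2\le K^2$ whenever
$s_0<\dots<s_n\le s_0+1$. (This is true under hypothesis (H) of
\cite{Kr05}.) Then
$$
|v-v_{\tau,h}|\le N_1\big((\tau\Lambda_\tau)^{1/2}+h^{1/2}\big).
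$$

(ii) Suppose that $|\Theta(t)-\Theta(s)|_0\le K|t-s|^\gamma$ with
$0<\gamma<1/2$. Then, with $N_1$ depending also on $\gamma$,
$$
|v-v_{\tau,h}|\le N_1(\tau^\gamma+h^{1/2}).
$$
\end{corollary}

Indeed, $\mu_\tau\le K\tau^{1/2}$ in the first case and
$\mu_\tau\le K\tau^\gamma$ in the second.

The next result shows that Corollary \ref{cor}(ii) is sharp, and that
Theorem \ref{main} and Corollary \ref{cor}(i) are sharp up to the factor
$\Lambda_\tau^{1/2}$. The examples are of a familiar kind; the sharpness
of $h^{1/2}$ for first-order equations is already noted in \cite{Kr05}.

\begin{theorem}\label{sharp}
Let $d=d_1=T=1$, $\ell_1=b_1=1$, $\sigma_1=b_{-1}=c=\lambda=0$,
$g(x)=1\wedge|x|$, and $\tau+h\le1$.

(i) If $f=0$ and $1/\tau$ is an integer, then at the point $(0,-1)$
$$
\bar v_{\tau,h}-v=v_{\tau,h}-v\ge(\tau+h)^{1/2}/32 .
$$

(ii) Let $0<\gamma<1$ and let $f$ be the $C^\gamma$ function
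$\sum_{i\ge0}2^{-i\gamma}\cos(2^{i+1}\pi t)$. If $1/\tau$ is a power of
$2$, then at $(0,-1)$
$$
v_{\tau,h}-v\ge\tau^\gamma+(\tau+h)^{1/2}/32 .
$$
\end{theorem}

\begin{remark}
The dependence of $N_1$ on $\lambda$ is unavoidable. For
$\partial_tv-\lambda v=0$, $g=1$, and $\lambda=1/\tau$, we have
$v(T-\tau)=1/e$ and $v_{\tau,h}(T-\tau)=1/2$.
\end{remark}

Sections \ref{sec3} and \ref{sec4} contain auxiliary material. The schemes
with steps $\tau$ and $2\tau$ are compared in Section \ref{sec5}, and the
theorems are proved in Section \ref{sec6}.

From now on $N^*$ denotes constants depending only on $d_1$ and $K$. The
letter $N$ denotes constants depending only on $d,d_1,K,\lambda,T$, and not
on $T$ if $\lambda\ge N_2$, where $N_2=N_2(d_1,K)\ge1$ is large enough.

\section{Supersolutions and convergence of finite-difference equations}
\label{sec3}

A \emph{path} on an interval $I$ is a Borel map $\alpha(\cdot):I\to A$. The
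mean of the supremum in \eqref{aver} equals the supremum over paths of the
means. Here it suffices to use a countable family of paths: the step
functions with breakpoints in $t+\tau\mathbb Q$ and values in a countable
dense subset of $A$. Hence \eqref{aver} is an equation of the form
\eqref{samp}. Its control set is this family, and its data are
$\langle\sigma_k^2\rangle_I^{1/2}$, $\langle b_{\pm k}\rangle_I$,
$\langle c\rangle_I$, $\langle f\rangle_I$ with $I=[t,t+\tau)$. They
satisfy Assumption \ref{ass}, because
\begin{equation}\label{mink}
\big|\langle\sigma^2\rangle_I^{1/2}-\langle\tilde\sigma^2\rangle_I^{1/2}\big|^2
\le\langle(\sigma-\tilde\sigma)^2\rangle_I .
\end{equation}
So the results of \cite{Kr05} that do not involve (H) apply to
\eqref{aver}. One of them, Lemma 3.1 there, is unique solvability in the
class of bounded functions.

In this section $\tau,h\le1$ and $T=n\tau$ with an integer $n$. Put
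$t_j=j\tau$, $I_j=[t_j,t_{j+1})$, $V_j=\bar v_{\tau,h}(t_j,\cdot)$, and
$$
\cF_j[u](x)=\sup_{\alpha(\cdot)}
\big\langle L_h^{\alpha(s)}(s,x)u(x)+f^{\alpha(s)}(s,x)\big\rangle_{I_j}.
$$
Then $(V_{j+1}-V_j)/\tau+\cF_j[V_j]=0$ and $V_n=g$. Let $V_j^\delta$ solve
the \emph{shaken} problem. In it the coefficients, $f$, and $g$ are
evaluated at $x+\delta y$, and a supremum over $|y|<1$ is added in both
the equation and the terminal condition.

\begin{lemma}[Krylov]\label{lem:kr}
(i) We have $|V_j|\le N$.

(ii) Let $i<m\le n$ and $C\ge0$. If bounded functions $W_j$ satisfy
$(W_{j+1}-W_j)/\tau+\cF_j[W_j]\le C$ for $i\le j<m$, then
$$
V_i-W_i\le\sup(V_m-W_m)_++C\min(t_m-t_i,1/\lambda).
$$
If they satisfy this inequality with $\ge-C$ in place of $\le C$, the
conclusion holds with $V$ and $W$ interchanged.

(iii) There is $\tau_0=\tau_0(d_1,K)>0$ such that for $\tau\le\tau_0$ and
$\delta>0$
$$
\Lip V_j+\Lip V_j^\delta\le N,\qquad|V_j^\delta-V_j|\le N\delta .
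$$
\end{lemma}

These assertions are Corollary 3.4, Lemma 3.3 (applied after adding
suitable constants to $W_j$), and Lemma 6.1 of \cite{Kr05}. The last one
has the constant $N^*e^{c_0(T+\tau)}$, where $c_0\geq0$ must satisfy
$\lambda+(1-e^{-c_0\tau})/\tau>N^*$. One can take $c_0=c_0(d_1,K)$ if
$\tau\le\tau_0$, and $c_0=0$ if $\lambda\ge N_2$.

By Taylor's formula,
\begin{equation}\label{taylor}
|L_h^\alpha u-L^\alpha u|\le N^*\max_k\big(h^2\sup|D_k^4u|+h\sup|D_k^2u|\big).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\tau\le\tau_0$ and $\tau,h\le\delta^2\le1$. Then
$|V_{j+1}-V_j|\le N\delta$. Furthermore, there are smooth functions $u_j$
with
$$
|u_j-V_j|\le N\delta,\qquad|D_x^iu_j|\le N\delta^{1-i},\quad1\le i\le4,
$$
such that for every path on $I_j$
\begin{equation}\label{usuper}
\frac{u_{j+1}-u_j}\tau+
\big\langle L^{\alpha(s)}(s,\cdot)u_j+f^{\alpha(s)}(s,\cdot)\big\rangle_{I_j}
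\le N\delta\quad\text{in }\bR^d.
\end{equation}
\end{lemma}

\begin{proof}
We have $|\cF_j[V_{j+1}^{(\delta)}]|\le N/\delta$. Lemma \ref{lem:kr}(ii)
on one step, with $W_j=W_{j+1}=V_{j+1}^{(\delta)}$, gives the first
assertion.

Write the shaken equation at the point $x-\delta y$ and retain the shift
$y$ in the supremum. This gives an inequality for $V^\delta(x-\delta y)$
whose coefficients are evaluated at $x$. Integrating it in $y$ against the
mollifier, we find that $u_j=(V_j^\delta)^{(\delta)}$ satisfies
$(u_{j+1}-u_j)/\tau+\cF_j[u_j]\le0$. The bounds on $u_j$ follow from Lemma
\ref{lem:kr}(iii). Then \eqref{usuper} follows from \eqref{taylor}, since
$h^2\delta^{-3}+h\delta^{-1}\le2\delta$.
\end{proof}

We use the following standard facts about $v$ (see Chapters 3 and 4 of
\cite{Kr80}). It satisfies Bellman's principle, and
$|v|+\Lip v(t,\cdot)\le N$. Consequently
$|v(t,x)-v(s,x)|\le N|t-s|^{1/2}$.

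We also need continuous dependence. Let $\hat v$ correspond to other data
$\hat\Theta$ satisfying Assumption \ref{ass}, with the same $g$, and
suppose that $\int_0^s|\Theta-\hat\Theta|_0^2\,dr\le(1+2s)\mu^2$ for
$s\le T$. Then
\begin{equation}\label{stab}
|v(0,\cdot)-\hat v(0,\cdot)|\le N\mu .
\end{equation}
Indeed, for a common control process and starting point, Gronwall's
inequality gives $\bE|X_s-\hat X_s|^2\le N^*e^{N^*s}\mu^2$. Also
$$
|\rho_s-\hat\rho_s|\le e^{-\lambda s}\int_0^s
\big(|\Theta-\hat\Theta|_0+K|X_r-\hat X_r|\big)\,dr .
$$
Inserting these two bounds in the payoffs yields \eqref{stab}.

\begin{lemma}\label{lem:conv}
If $\tau,h\to0$ with $T/\tau$ an integer, then
$\bar v_{\tau,h}(0,\cdot)\to v(0,\cdot)$.
\end{lemma}

\begin{proof}
In this proof all constants may depend on $T$. Fix $\delta\in(0,1]$, and
for small $\tau,h$ take $u_j$ from Lemma \ref{lem:smooth}. For any control
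process, It\^o's formula gives
\begin{multline*}
\bE\Big[\rho_{t_{j+1}}u_{j+1}(X_{t_{j+1}})-\rho_{t_j}u_j(X_{t_j})
+\int_{I_j}\rho_sf^{\alpha_s}(s,X_s)\,ds\Big]\\
=\bE\Big[\rho_{t_{j+1}}(u_{j+1}-u_j)(X_{t_{j+1}})
+\int_{I_j}\rho_s(L^{\alpha_s}u_j+f^{\alpha_s})(s,X_s)\,ds\Big].
\end{multline*}
Replacing $(\rho_s,X_s)$ in the last integral by its value at $t_{j+1}$
costs at most $N\delta^{-2}\tau^{3/2}$. After that, \eqref{usuper} applies
to each realization of the control. Summing over $j$ we get
$$
v(0,\cdot)\le V_0+N(\delta+\delta^{-2}\tau^{1/2}).
$$

For the opposite inequality, let $v^\delta$ be the value function with
controls $(\alpha,y)$, $|y|<1$, with $\Theta$ evaluated at $x+\delta y$,
and with terminal function $g$. By \eqref{stab},
$|v^\delta-v|\le N\delta$ at $t=0$. Fix $x$ and a path on $I_j$, and put
$$
\Xi_s=\sum_k\ell_k\int_{t_j}^s\big(\sqrt2\,\sigma_k^{\alpha(r)}(r,x)\,dZ_r^k
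+\beta_k^{\alpha(r)}(r,x)\,dr\big).
$$
Start at $(t_j,x+z)$, $|z|<\delta/2$, and use this path together with
$y_s=-(z+\Xi_s)/\delta$ until $|\Xi_s|$ reaches $\delta/2$, and $y_s=0$
afterwards. Outside an event of probability at most $N\tau^2\delta^{-4}$,
the state on $I_j$ is $x+z+\Xi_s$. By Bellman's principle,
$$
v^\delta(t_j,x+z)\ge e^{-\tau\langle c\rangle}
\bE v^\delta(t_{j+1},x+z+\Xi_{t_{j+1}})+\tau\langle f\rangle-N\tau^2\delta^{-4},
$$
where the means are taken along the path at the point $x$.

Integrate in $z$ to get the same inequality, with $z=0$, for
$u=(v^\delta)^{(\delta/2)}$. The $x$-derivatives of $u$ are bounded and
uniformly continuous in $t$. Hence Taylor's formula and \eqref{taylor} give
$$
\frac{u(t_{j+1},\cdot)-u(t_j,\cdot)}\tau+\cF_j[u(t_j,\cdot)]\le o(1)
$$
as $\tau,h\to0$, uniformly in $j$ and $x$. By Lemma \ref{lem:kr}(ii),
$V_0\le v(0,\cdot)+N\delta+o(1)$. Since $\delta$ is arbitrary, the lemma
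follows.
\end{proof}

\section{Some technical tools}\label{sec4}

Fix $0<\varepsilon\le\delta\le1$. Unless stated otherwise, sums in $r$ run
over those of the numbers $\delta,2\delta,4\delta,\dots$ which do not
exceed $1$. A \emph{frozen operator} is an operator
$$
\cA=\sum_k(a_kD_k^2+\beta_kD_k)
$$
with constant coefficients $0\le a_k\le K^2$, $|\beta_k|\le K$.

For $\phi\in L_1(\bR)$ and bounded Borel $u$ on $\bR^d$ put
$$
\phi_r^ku(x)=\int_\bR u(x+ry\ell_k)\phi(y)\,dy .
$$
All such operators commute. Let $\omega(y)=(2/\pi)(1+y^2)^{-2}$ and
$\Omega_r^k=\omega_r^k$. The function $\omega$ is a probability density
with finite second moment, and
\begin{equation}\label{omega}
\omega*\omega\le N^*\omega,\qquad|\omega'|\le2\omega,\qquad
\omega(y+z)\le4(1+z^2)^2\omega(y).
\end{equation}
Each derivative of $\omega$, and each Schwartz function, is bounded in
absolute value by a multiple of $\omega$.

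Let $\cE$ be the operator
$1+\sum_{k,l,r}(\varepsilon/r)^2\Omega_r^k\Omega_r^l$ divided by its total
mass, which lies between $1$ and $1+2d_1^2$. Define
\begin{equation}\label{Pi}
\Pi=\Omega_\delta^1\cdots\Omega_\delta^{d_1}\sum_{i=0}^\infty2^{-i-1}\cE^i .
\end{equation}
This is a convolution with a probability measure on $\bR^d$.

\begin{lemma}\label{lem:Pi}
For bounded Borel $u$ and $1\le i\le4$,
\begin{equation}\label{dom}
\Pi\Omega_\delta^k|u|\le N^*\Pi|u|,\qquad
\sum_{k,l,r}r^{-2}\Pi\Omega_r^k\Omega_r^l|u|\le N^*\varepsilon^{-2}\Pi|u|,
\end{equation}
\begin{equation}\label{derPi}
|D_k^i\Pi u|\le N^*\delta^{-i}\Pi|u| .
\end{equation}
Moreover,
\begin{equation}\label{mom}
\Pi q(0)\le N^*\delta,\qquad
\Pi(q^2)(0)\le N^*\big(\delta^2+\varepsilon^2\ln(e/\delta)\big).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality in \eqref{dom} and inequality \eqref{derPi} come from
the factor $\Omega_\delta^k$ in $\Pi$ and the properties of $\omega$. The
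second inequality in \eqref{dom} holds because $\cE\Pi|u|\le2\Pi|u|$.

For $m=1,2$ we have
$\cE(q^m)(0)\le N^*\varepsilon^2\sum_rr^{m-2}$. This is at most
$N^*\delta$ for $m=1$, and at most $N^*\varepsilon^2\ln(e/\delta)$ for
$m=2$. Since $q$ is subadditive, $\cE^i(q^m)(0)\le i^m\cE(q^m)(0)$. Summing
the series and using subadditivity once more for the factors
$\Omega^k_\delta$, we obtain \eqref{mom}.
\end{proof}

Take a real even Schwartz function $\chi$ whose Fourier transform equals
$1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put $P_r^k=\chi_r^k$.
Let $\cB$ be the space of bounded continuous $u$ such that $P_\delta^ku=u$
for all $k$. It contains the constants and is invariant under translations
and under all $D_k$ and $\phi_r^k$. On $\cB$,
\begin{equation}\label{bern}
D_k^i=(-\delta)^{-i}(\chi^{(i)})_\delta^k .
\end{equation}
Together with \eqref{dom}, this gives, for any frozen operator,
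\begin{equation}\label{bern2}
\Pi|\cA u|\le N^*\delta^{-2}\Pi|u|,\qquad u\in\cB .
\end{equation}
Also take a Schwartz probability density $\zeta$ whose Fourier transform is
supported in $[-1,1]$. The operator
$\cH=\zeta_\delta^1\cdots\zeta_\delta^{d_1}$ maps bounded continuous
functions into $\cB$.

Introduce
$$
U_{klr}=\tfrac12(P_r^k-P_{2r}^k)(P_r^l+P_{2r}^l),\qquad
Q_{klr}=D_k^2D_l^2U_{klr}.
$$
Then $U_{klr}+U_{lkr}=P_r^kP_r^l-P_{2r}^kP_{2r}^l$. So for $u\in\cB$ and
$r_*=2^i\delta\le2$, $i\geq0$,
\begin{equation}\label{split}
u=\sum_{r<r_*}(U_{klr}+U_{lkr})u+P_{r_*}^kP_{r_*}^lu .
\end{equation}
Call a bounded function on $\bR$ \emph{oscillating} if its Fourier
transform is supported in $\{1/2\le|\xi|\le2\}$. For every $x$ the function
$y\mapsto Q_{klr}u(x+ry\ell_k)$ is oscillating.

For $M\ge1$ let $(\cdot,\cdot)$ and $\|\cdot\|$ be the scalar product and
the norm in $L_2(\bR,\omega^2(y/M)\,dy)$.

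\begin{lemma}\label{lem:poinc}
There are absolute constants $M,N_0\geq1$ such that every real oscillating
function $\varphi$ satisfies
$$
\|\varphi\|\le N_0\|\varphi'\|,\qquad
|(\varphi,\varphi')|\le(2N_0)^{-1}\|\varphi\|^2 .
$$
\end{lemma}

\begin{proof}
Choose a Schwartz function $\phi$ with Fourier transform equal to $1/(i\xi)$
near $\{1/2\le|\xi|\le2\}$. Then $\varphi=\phi*\varphi'$. By \eqref{omega},
translation by $z$ has norm at most $4(1+z^2)^2$ in our space, for every
$M\ge1$. Minkowski's inequality now gives the first estimate, with $N_0$
independent of $M$. Integration by parts and $|\omega'|\le2\omega$ give
$|(\varphi,\varphi')|\le2M^{-1}\|\varphi\|^2$. Take $M=4N_0$.
\end{proof}

We fix this $M$, put $\nu=3/(4N_0^2)$, and define
$$
[u]_{kr}(x)=\big\|y\mapsto u(x+ry\ell_k)\big\|,
$$
$$
G_ku=\sum_{l,r}[Q_{klr}u]_{kr},\qquad
\Phi u=\sum_{k,l,r}r^2[Q_{klr}u]_{kr}.
$$
At each point, $G_k$ and $\Phi$ are seminorms vanishing on constants.
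Clearly $G_ku\le\delta^{-2}\Phi u$.

\begin{lemma}\label{lem:G}
For bounded Borel $u$,
\begin{equation}\label{Phi}
\Pi\Phi u\le N^*\varepsilon^{-2}\Pi|u|,\qquad
\Phi u\le N^*\delta^{-1}\Lip u .
\end{equation}
For $u\in\cB$ and frozen operators $\cA,\cA'$,
\begin{equation}\label{GA}
\Pi G_k(\cA u)\le N^*\delta^{-2}\Pi G_ku,
\end{equation}
\begin{equation}\label{AA}
\Pi|\cA'\cA u|\le N^*\sum_k(a_k+a_k')\Pi G_ku+N^*\delta^{-1}\Lip u .
\end{equation}
\end{lemma}

\begin{proof}
For a Schwartz function $\phi$, with constants depending only on $\phi$,
\begin{equation}\label{two}
|\phi_r^ku|\le N(\phi)[u]_{kr},\qquad
[\phi_r^ku]_{kr}\le N(\phi)\Omega_r^k|u| .
\end{equation}
The first bound is the Cauchy--Schwarz inequality. The second follows from
Minkowski's inequality, since $\|\phi(z-\cdot)\|\le N(\phi)\omega(z)$ by
\eqref{omega}.

We have $Q_{klr}=r^{-4}\phi_r^k\tilde\phi_r^l$ with fixed Schwartz functions
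$\phi,\tilde\phi$. Hence
$$
[Q_{klr}u]_{kr}\le N^*r^{-4}\Omega_r^k\Omega_r^l|u| .
$$
With \eqref{dom} this gives the first estimate in \eqref{Phi}. Applied to
$u-u(x)$ at the point $x$, it gives $[Q_{klr}u]_{kr}\le N^*r^{-3}\Lip u$,
and so the second estimate.

By \eqref{bern} and Minkowski's inequality,
$$
[Q_{klr}\cA u]_{kr}\le N^*\delta^{-2}\sum_{i=1}^{d_1}
\Omega_\delta^i[Q_{klr}u]_{kr}.
$$
Now \eqref{dom} yields \eqref{GA}.

To prove \eqref{AA} we consider the terms of $\cA'\cA$ by their order.

\emph{Fourth order.} An oscillating function is reproduced by convolution
with a fixed Schwartz function. So \eqref{two} gives
$|Q_{klr}u|\le N^*[Q_{klr}u]_{kr}$. Using \eqref{split} with
$r_*\in(1,2]$, we get
$$
|D_k^2D_l^2u|\le N^*(G_ku+G_lu+\Lip u).
$$
The coefficient $a_k'a_l$ of this derivative is at most
$K^2\min(a_k',a_l)$, as required.

\emph{Third order.} The coefficient of $D_k^2D_lu$ is at most
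$K(a_k+a_k')$ in absolute value. Use \eqref{split} with both indices equal
to $k$, and with the least $r_*\ge\delta^{1/2}$. The remainder satisfies
$$
|D_k^2(P_{r_*}^k)^2D_lu|\le N^*r_*^{-2}\Lip u\le N^*\delta^{-1}\Lip u .
$$
Further, $D_k^2U_{kkr}u=r^2\phi_r^kQ_{kkr}u$, where $\phi$ is a Schwartz
function with Fourier transform $-\xi^{-2}$ near $\{1/2\le|\xi|\le2\}$. By
\eqref{bern} and \eqref{two},
$$
|D_lD_k^2U_{kkr}u|\le N^*\delta^{-1}r^2\,\Omega_\delta^l[Q_{kkr}u]_{kr}.
$$
Since $r^2<\delta$ for $r<r_*$, we conclude by \eqref{dom} that
$$
\Pi|D_k^2D_lu|\le N^*\Pi G_ku+N^*\delta^{-1}\Lip u .
$$

\emph{Second order.} By \eqref{bern}, $|D_kD_lu|\le N^*\delta^{-1}\Lip u$.
\end{proof}

The next lemma produces the terms $a_k\Pi G_ku$ of \eqref{AA} with a
favorable sign. It is essential that $\Phi$ and $\Pi$ do not depend on $\cA$.

\begin{lemma}\label{lem:diss}
Let $u,u_+\in\cB$, $s>0$, let $\cA$ be a frozen operator, and set
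$F=(u_+-u)/s+\cA u$. Then
$$
\frac{\Pi\Phi u_+-\Pi\Phi u}s+\cA\Pi\Phi u
\ge\nu\sum_ka_k\Pi G_ku-\Pi\Phi F .
$$
\end{lemma}

\begin{proof}
Fix $k,l,r$ and $\eta>0$, and put $\varphi_x(y)=Q_{klr}u(x+ry\ell_k)$.
Consider the function $\mathbf g(x)=\{\eta,\varphi_x\}$ with values in the
Hilbert space $\bR\oplus L_2(\bR,\omega^2(y/M)\,dy)$. Define $\mathbf g_+$
in the same way from $u_+$. We have
$$
|\mathbf g_+|-|\mathbf g|\ge\frac{(\mathbf g,\mathbf g_+-\mathbf g)}{|\mathbf g|},
\qquad D_i|\mathbf g|=\frac{(\mathbf g,D_i\mathbf g)}{|\mathbf g|},
$$
$$
D_i^2|\mathbf g|=\frac{(\mathbf g,D_i^2\mathbf g)}{|\mathbf g|}
+\frac1{|\mathbf g|}\Big(|D_i\mathbf g|^2
-\frac{(\mathbf g,D_i\mathbf g)^2}{|\mathbf g|^2}\Big).
$$
The expression in large parentheses is nonnegative for every $i$. For $i=k$
we have $D_k\mathbf g=\{0,r^{-1}\varphi_x'\}$, so by Lemma \ref{lem:poinc}
this expression is at least $\nu r^{-2}\|\varphi_x\|^2$. Since
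$\|\varphi_x\|^2/|\mathbf g|\ge\|\varphi_x\|-\eta$, it follows that
$$
\frac{|\mathbf g_+|-|\mathbf g|}s+\cA|\mathbf g|
\ge\nu a_kr^{-2}\big([Q_{klr}u]_{kr}-\eta\big)-[Q_{klr}F]_{kr}.
$$
Apply $\Pi$, interchange it with $\cA$, and let $\eta\downarrow0$, which is
legitimate by \eqref{derPi}. Then multiply by $r^2$ and sum over $k,l,r$.
\end{proof}

\section{Main estimate}\label{sec5}

\begin{theorem}\label{thm:double}
Let $2\tau,h,h'\in(0,1]$, and let $T$ be a multiple of $2\tau$. Then
$$
|\bar v_{\tau,h}(0,\cdot)-\bar v_{2\tau,h'}(0,\cdot)|
\le N\big((\tau\Lambda_\tau)^{1/2}+(h\vee h')^{1/2}\big).
$$
\end{theorem}

The proof needs some preparation. We use a large constant $B$ and a small
constant $\theta\le1/2$. They are chosen below, first $B$ and then $\theta$,
and depend only on $d_1$ and $K$. The constants $N^*$ will not depend on
this choice. Put
$$
\varepsilon^2=\tau/\theta,\qquad
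\delta^2=\varepsilon^2\Lambda_\tau+h\vee h',
$$
so that
\begin{equation}\label{theta}
\tau\delta^{-2}\le\tau\varepsilon^{-2}=\theta .
\end{equation}
We have to bound the difference in the theorem by $N\delta$. In view of
Lemma \ref{lem:kr}(i) we may assume that $\delta\le1$ and $2\tau\le\tau_0$.
We use the objects of Section \ref{sec4} with these $\varepsilon$ and
$\delta$.

Let $V$ be either of the two solutions in the theorem, and let
$\varsigma\in\{\tau,2\tau\}$ be its time step. For $s\in[0,T]$, let $V(s)$ be
the function of $x$ equal to this solution at the last multiple of
$\varsigma$ not exceeding $s$.

A \emph{label} on an interval $I\subset[0,T)$ is a path $\alpha(s)$ together
with a Borel map $x(\cdot):I\to\bR^d$. The label is \emph{based at} $x$ if
$x(s)\equiv x$. To a label we attach a frozen operator, a number, and a
function:
$$
\cA=\sum_k\big(\langle a_k\rangle_ID_k^2+\langle\beta_k\rangle_ID_k\big),
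\qquad p=\langle f-cV\rangle_I,
$$
$$
\Psi=N_3\big\langle(\cH\psi)(\cdot-x(s))\big\rangle_I,
\qquad\psi=\delta+q+\kappa q^2/\delta .
$$
Here the data and $V$ are evaluated at $\alpha(s),s,x(s)$, and $N_3$ is the
constant of the next lemma. If labels on the two halves of an interval are
joined, then $\cA$, $p$, and $\Psi$ are replaced by their arithmetic means.

\begin{lemma}\label{lem:soft}
There are a constant $N_3$ of the type $N$ and functions $w(t)\in\cB$,
$t=0,\varsigma,\dots,T$, with $|w(t)-V(t)|\le N\delta$ and $\Lip w(t)\le N$,
such that for every label on a step $I=[t,t+\varsigma)$
\begin{equation}\label{soft}
\frac{w(t+\varsigma)-w(t)}\varsigma+\cA w(t)+p\le\Psi\quad\text{in }\bR^d.
\end{equation}
\end{lemma}

\begin{proof}
For each of the functions $u$ given by Lemma \ref{lem:smooth} put
$$
\hat u(\xi)=\min_{\xi'}\big[u(\xi')+|\xi-\xi'|^2/\delta\big],
$$
and let $w=\cH\hat u$. Since $\Lip u\le N$, a minimizer satisfies
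$|\xi-\xi'|\le N\delta$. Moreover, $|\hat u-u|\le N\delta$ and
$\Lip\hat u\le N$. This gives the bounds on $w$.

Let $u,u_+$ correspond to the times $t,t+\varsigma$. Fix a label on $I$, and
let $a_k,\beta_k$ be the coefficients of its operator $\cA$. Fix $\xi$ and a
minimizer $\xi'$ for $\hat u(\xi)$. Put $\sigma_k=a_k^{1/2}$ and
$\sigma_k'=\langle a_k^{\alpha(s)}(s,\xi')\rangle_I^{1/2}$. The definition of
$\hat u$ gives, for $\eta>0$,
\begin{gather*}
(\hat u_+-\hat u)(\xi)\le(u_+-u)(\xi'),\\
\hat u(\xi+\eta\beta_k\ell_k)-\hat u(\xi)\le u(\xi'+\eta\beta_k\ell_k)-u(\xi'),\\
\hat u(\xi\pm\eta\sigma_k\ell_k)\le u(\xi'\pm\eta\sigma_k'\ell_k)
+|\xi-\xi'\pm\eta(\sigma_k-\sigma_k')\ell_k|^2/\delta .
\end{gather*}
Define
\begin{align*}
\cA_\eta\hat u(\xi)={}&\eta^{-2}\sum_k\big[\hat u(\xi+\eta\sigma_k\ell_k)
-2\hat u(\xi)+\hat u(\xi-\eta\sigma_k\ell_k)\big]\\
&+\eta^{-1}\sum_k\big[\hat u(\xi+\eta\beta_k\ell_k)-\hat u(\xi)\big].
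\end{align*}
Then
\begin{multline*}
\Big(\frac{\hat u_+-\hat u}\varsigma+\cA_\eta\hat u\Big)(\xi)
\le\Big(\frac{u_+-u}\varsigma+\sum_k\big((\sigma_k')^2D_k^2u+\beta_kD_ku\big)\Big)(\xi')\\
+2K^2\delta^{-1}\sum_k(\sigma_k-\sigma_k')^2+o(1)
\end{multline*}
as $\eta\downarrow0$, uniformly in $\xi$.

By \eqref{mink},
$(\sigma_k-\sigma_k')^2\le N\kappa\langle q^2(\xi'-x(s))\rangle_I$. The
numbers $\beta_k$ and $p$ differ from the means of
$\beta_k^{\alpha(s)}(s,\xi')$ and $(f^{\alpha(s)}-c^{\alpha(s)}u)(s,\xi')$ by
at most $N\delta+N\langle q(\xi'-x(s))\rangle_I$. Finally,
$q(\xi'-x(s))\le q(\xi-x(s))+N\delta$. Hence \eqref{usuper} at $\xi'$ yields
$$
\frac{\hat u_+-\hat u}\varsigma+\cA_\eta\hat u+p
\le N_3\langle\psi(\cdot-x(s))\rangle_I+o(1).
$$
Apply $\cH$, which commutes with $\cA_\eta$, and let $\eta\downarrow0$. This
gives \eqref{soft}.
\end{proof}

Observe that $\Psi\in\cB$, $0\le\Psi\le N/\delta$, and $\Lip\Psi\le N/\delta$.
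Also $\kappa\varepsilon^2\ln(e/\delta)\le\delta^2$. So \eqref{mom} and the
subadditivity of $q$ give
\begin{equation}\label{base}
\Pi\Psi(x)\le N\delta\quad\text{if the label is based at }x .
\end{equation}

The supersolutions will be built with the nonlinear operator
$$
\cM u=\Pi(u-B\tau\Phi u).
$$

\begin{lemma}\label{lem:M}
Let $B\theta$ be sufficiently small, depending only on $d_1$ and $K$. Suppose
that $u,u_+\in\cB$, $s>0$, $\cA$ is a frozen operator, $p$ is a constant, and
$$
\frac{u_+-u}s+\cA u+p=R-S,
$$
where $R$ and $S$ are bounded and Borel, and $S\ge0$. Then
$$
\frac{\cM u_+-\cM u}s+\cA\cM u+p
\le2\Pi|R|-\tfrac12\Pi S-\nu B\tau\sum_ka_k\Pi G_ku .
$$
\end{lemma}

\begin{proof}
By Lemma \ref{lem:diss} the left-hand side is at most
$$
\Pi(R-S)-\nu B\tau\sum_ka_k\Pi G_ku+B\tau\Pi\Phi(R-S).
$$
By \eqref{Phi} and \eqref{theta}, the last term is at most
$N^*B\theta\,\Pi(|R|+S)$. It suffices to have $N^*B\theta\le1/2$.
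\end{proof}

The last lemma takes us from frozen operators back to the schemes.

\begin{lemma}\label{lem:back}
Let $t\le T$ be a multiple of $2\tau$. Let $W=\Pi\tilde W$, where $\tilde W$
is Borel and $|\tilde W-V(t)|\le N\delta$. Then $|W-V(t)|\le N\delta$.
Moreover, if $t<T$, then for $h''\le\delta^2$ and every label on
$I\subset[t,t+2\tau)$ based at $x$,
$$
\big\langle L_{h''}^{\alpha(s)}(s,x)W(x)+f^{\alpha(s)}(s,x)\big\rangle_I
\le\cA W(x)+p+N\delta .
$$
\end{lemma}

\begin{proof}
Fix $z$ and let $C$ be the value of $V(t)$ at $z$. Since $V(t)$ is bounded
and Lipschitz, \eqref{mom} gives $\Pi|\tilde W-C|(z)\le N\delta$. This proves
the first assertion. By \eqref{derPi} it also gives
$|D_k^iW|\le N\delta^{1-i}$ for $1\le i\le4$. So, by \eqref{taylor}, replacing
$L_{h''}$ by $L$ costs at most $N\delta$. Replacing $cW$ by $cV(s)$ costs the
same, because $|V(s)-V(t)|\le N\delta$ on $I$ by Lemma \ref{lem:smooth}.
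\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:double}]
For either choice of $V$, put $W(t)=\cM w(t)$ at the multiples $t$ of
$2\tau$. By \eqref{Phi}, $B\tau\Phi w(t)\le N\tau/\delta\le N\delta$. Hence
Lemma \ref{lem:back} applies to $W(t)$, and in particular
$$
W(0)\le V(0)+N\delta,\qquad W(T)\ge g-N\delta .
$$
We show that $W$, suitably defined at the remaining mesh times if there are
any, satisfies the inequality of Lemma \ref{lem:kr}(ii) for the \emph{other}
scheme, with $C=N\delta$. The other solution at time $0$ is then at most
$V(0)+N\delta$, and the two choices of $V$ prove the theorem.

Fix a multiple $t<T$ of $2\tau$ and write $w_0=w(t)$, $w_2=w(t+2\tau)$.
Objects attached to labels on $[t,t+\tau)$ and $[t+\tau,t+2\tau)$ carry the
indices $0$ and $1$, respectively. The second-order coefficients of $\cA_i$
are denoted by $a_{ik}$.

\emph{Case 1: $V=\bar v_{\tau,h}$.} Put $w_1=w(t+\tau)$. Take a label on
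$[t,t+2\tau)$ based at $x$, with objects $\cA,p$, and restrict it to the two
halves. By \eqref{soft},
$$
\frac{w_{i+1}-w_i}\tau+\cA_iw_i+p_i=\Psi_i-S_i,\qquad i=0,1,
$$
with nonnegative $S_i\in\cB$. In particular,
$w_0-w_1=\tau(\cA_0w_0+p_0-\Psi_0+S_0)$. Taking the mean of the two
equations, we get
$$
\frac{w_2-w_0}{2\tau}+\cA w_0+p=R-\tfrac12(S_0+S_1),
$$
$$
2R=\Psi_0+\Psi_1+\tau\cA_1(\cA_0w_0-\Psi_0+S_0).
$$
By \eqref{bern2}, \eqref{AA}, and \eqref{theta},
\begin{multline*}
2\Pi|R|\le N^*\Pi(\Psi_0+\Psi_1)+N^*\theta\,\Pi S_0\\
+N^*\tau\sum_k(a_{0k}+a_{1k})\Pi G_kw_0+N\delta .
\end{multline*}
If $\nu B\ge2N^*$ and $N^*\theta\le1/4$, the second and third terms are
absorbed by the negative terms in Lemma \ref{lem:M}. With \eqref{base} this
gives
$$
\frac{W(t+2\tau)-W(t)}{2\tau}+\cA W(t)+p\le N\delta\quad\text{at }x .
$$
The path and the point $x$ are arbitrary. By Lemma \ref{lem:back} we obtain
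the required inequality for the scheme with steps $2\tau,h'$.

\emph{Case 2: $V=\bar v_{2\tau,h'}$.} Now $W(t+\tau)$ has to be constructed.
Fix a label on the first half, based at $x_0$, and define $w_1\in\cB$ by
\begin{equation}\label{w1}
\frac{w_1-w_0}\tau+\cA_0w_0+p_0=\Psi_0 .
\end{equation}
Also put
$$
Y=\Psi_0+\nu B\tau\sum_ka_{0k}G_kw_0\ge0,\qquad W_1=\cM w_1+\tau\Pi Y .
$$
By \eqref{bern} and the bounds on $\Psi_0$, we have $|w_1-w_0|\le N\tau/\delta$
and $\Lip w_1\le N$. By \eqref{Phi},
$\tau Y\le N(\tau\delta^{-1}+\tau^2\delta^{-3})\le N\delta$. Thus Lemma
\ref{lem:back} applies to $W_1$, with constants independent of the label.

Applying Lemma \ref{lem:M} to \eqref{w1} and using \eqref{base}, we get
\begin{equation}\label{first}
\frac{W_1-W(t)}\tau+\cA_0W(t)+p_0\le3\Pi\Psi_0\le N\delta\quad\text{at }x_0 .
\end{equation}

Next take any label on the second half, based at any point $x_1$, and join it
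to the first one. Multiply \eqref{soft} for the joined label by $2$ and
subtract \eqref{w1}. The result is
\begin{equation}\label{w2}
\frac{w_2-w_1}\tau+\cA_1w_1+p_1=R-S,\qquad
R=\Psi_1-\tau\cA_1(\cA_0w_0-\Psi_0),
\end{equation}
with $S\ge0$. As in Case 1,
\begin{multline}\label{R2}
2\Pi|R|\le2\Pi\Psi_1+N^*\theta\,\Pi\Psi_0\\
+N^*\tau\sum_k(a_{0k}+a_{1k})\Pi G_kw_0+N\delta .
\end{multline}
In the terms with $a_{1k}$ we must pass from $w_0$ to $w_1$. By \eqref{w1},
\eqref{GA}, \eqref{Phi}, and \eqref{theta},
\begin{align*}
\Pi G_kw_0&\le\Pi G_kw_1+\tau\Pi G_k(\cA_0w_0)+\tau\Pi G_k\Psi_0\\
&\le\Pi G_kw_1+N^*\theta\,\Pi G_kw_0+N^*\theta\delta^{-2}\Pi\Psi_0 .
\end{align*}
For small $\theta$ this implies
$$
\tau\Pi G_kw_0\le2\tau\Pi G_kw_1+N^*\theta^2\Pi\Psi_0 .
$$
Insert this in \eqref{R2}. If $B$ is large and $\theta$ is small, we obtain
$$
2\Pi|R|\le2\Pi\Psi_1+\tfrac12\Pi Y+\nu B\tau\sum_ka_{1k}\Pi G_kw_1+N\delta .
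$$
Lemma \ref{lem:M}, applied to \eqref{w2}, now gives
$$
\frac{W(t+2\tau)-\cM w_1}\tau+\cA_1\cM w_1+p_1
\le2\Pi\Psi_1+\tfrac12\Pi Y+N\delta .
$$
Replacing $\cM w_1$ by $W_1$ adds $-\Pi Y+\tau\cA_1\Pi Y$ to the left-hand
side. By \eqref{derPi} this is at most $-(1-N^*\theta)\Pi Y\le-\frac12\Pi Y$,
if $\theta$ is small. This was the last restriction on $\theta$. Using
\eqref{base} and Lemma \ref{lem:back}, we find that at $x_1$
\begin{equation}\label{sec}
\frac{W(t+2\tau)-W_1}\tau+
\big\langle L_h^{\alpha(s)}W_1+f^{\alpha(s)}\big\rangle_{[t+\tau,t+2\tau)}
\le N\delta .
\end{equation}
The function $W_1$ does not depend on the second label. So \eqref{sec} holds
at every point and for every path on the second half.

Finally, define $W(t+\tau)$ as the pointwise infimum of the functions $W_1$
over all paths on the first half and all base points $x_0$. It is bounded. In
\eqref{sec}, written at a point $x$, the values $W_1(x\pm h\ell_k)$ have
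nonnegative coefficients. We may therefore replace them by the values of the
infimum, and then let $W_1(x)$ tend to its infimum. Hence \eqref{sec} holds
for $W(t+\tau)$. Inequality \eqref{first} also holds with $W(t+\tau)$ in place
of $W_1$, for every path and every $x_0$. By Lemma \ref{lem:back}, these are
the required inequalities on the two steps of the scheme with steps $\tau,h$.
\end{proof}

\section{Proof of Theorems \ref{main}, \ref{second}, and \ref{sharp}}
\label{sec6}

\begin{proof}[Proof of Theorem \ref{main}]
After a shift of the time axis it suffices to estimate the error at $t=0$.
Let $T'$ be the least multiple of $\tau$ with $T'\ge T$. Replacing $T$ by $T'$
does not change $\bar v_{\tau,h}(0,\cdot)$. The value function with horizon
$T'$ differs from $g$ at time $T$ by at most $N\tau^{1/2}$. By Bellman's
principle, $v(0,\cdot)$ changes by at most the same amount. So we may assume
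that $T=T'$.

Put $\tau_i=2^{-i}\tau$ and $h_i=2^{-i}h$. By Lemma \ref{lem:conv} and Theorem
\ref{thm:double}, at $t=0$
$$
|v-\bar v_{\tau,h}|\le\sum_{i=0}^\infty
|\bar v_{\tau_{i+1},h_{i+1}}-\bar v_{\tau_i,h_i}|
\le N\sum_{i=0}^\infty\big((\tau_i\Lambda_{\tau_i})^{1/2}+h_i^{1/2}\big).
$$
Since $\Lambda_{\tau_i}\le(1+i)\Lambda_\tau$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Again let $t=0$. Put $\hat\Theta(s)=\Theta(\tau\lfloor s/\tau\rfloor)$. These
data satisfy Assumption \ref{ass}. At the multiples of $\tau$, scheme
\eqref{aver} for $\hat\Theta$ coincides with scheme \eqref{samp} for $\Theta$.
So Theorem \ref{main} estimates $v_{\tau,h}(0,\cdot)-\hat v(0,\cdot)$, where
$\hat v$ is the value function for $\hat\Theta$. Since
$\tau\lfloor1/\tau\rfloor\ge1/2$, we have
$\int_0^s|\Theta-\hat\Theta|_0^2\,dr\le(1+2s)\mu_\tau^2$. It remains to use
\eqref{stab}.
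\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
In both cases $v(0,-1)=g(0)+\int_0^1f\,dt=0$. Put $n=1/\tau$ and
$V_j=v_{\tau,h}(j\tau,\cdot)$. Scheme \eqref{samp} reads
$$
V_j(x)=\frac h{h+\tau}\big(V_{j+1}(x)+\tau f(j\tau)\big)
+\frac\tau{h+\tau}V_j(x+h).
$$
Therefore
$$
v_{\tau,h}(0,-1)=\bE g(X)+\tau\sum_{j=0}^{n-1}f(j\tau),\qquad
X=h(\xi_1+\dots+\xi_n)-1,
$$
where the $\xi_i$ are independent and geometrically distributed on
$\{0,1,\dots\}$ with mean $m=\tau/h$. Their second and fourth cumulants are
$m(1+m)$ and $m(1+m)(1+6m+6m^2)$. Hence $\bE X=0$, $\bE X^2=\tau+h$, and
$$
\bE X^4=3(\tau+h)^2+(\tau+h)(h^2+6h\tau+6\tau^2)\le9(\tau+h)^2 .
$$
By the Paley--Zygmund inequality, $|X|\ge(\tau+h)^{1/2}/2$ with probability at
least $1/16$. So $\bE g(X)\ge(\tau+h)^{1/2}/32$. This proves (i), where the two
schemes coincide.

In (ii), let $n=2^p$. The mean of $\cos(2^{i+1}\pi j\tau)$ over $0\le j<n$ is
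$0$ for $i<p$ and $1$ for $i\ge p$. Thus
$\tau\sum_jf(j\tau)=\sum_{i\ge p}2^{-i\gamma}\ge\tau^\gamma$.
\end{proof}

\section{Concluding remarks}

To guarantee an error of order $h^{1/2}$, estimate \eqref{old} calls for $\tau$
of order $h^2$, which is the step size of an explicit scheme. By Theorem
\ref{main}, $\tau=h/\ln(e/h)$ suffices for \eqref{aver}. The same is true for
\eqref{samp} under the condition of Corollary \ref{cor}(i).

The logarithm enters at one place only. Freezing $\sigma$ at distance $r$ costs
$r^2/\delta$ in Lemma \ref{lem:soft}, while $\Pi$ gives the dyadic scale $r$ a
weight of order $\tau/r^2$. Each scale between $\delta$ and $1$ thus
contributes $\tau/\delta$ to \eqref{base}. Whether this loss is real when
$\sigma$ depends on $x$ remains open.

Finally, the fixed finite set of directions is used in Section \ref{sec4},
where a single functional $\Phi$ serves all frozen operators at once. We make
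no claim for diffusion matrices that are not of this form.

\end{document}
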